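\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\mm}{\mathsf m}
\newcommand{\ww}{\mathsf w}

\begin{document}

\title{The Adiabatic Limit of Model-Free Policy Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a model-free algorithm can track the value function of a slowly changing policy from a single trajectory. Suppose that the policy moves by at most $\Delta$ per step, the discount factor is $\beta$, and every state-action pair has stationary probability at least $\pi_{\min}$. Up to a logarithmic factor, the minimax error is
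$(1-\beta)^{-2}\sqrt{\Delta/\pi_{\min}}$.
Known bounds for temporal difference learning are of order $\Delta^{1/3}$. We attain the square root with a corrected temporal difference algorithm that uses nearly linear memory, even when the policy reacts to the algorithm. Against such policies, no algorithm does better unless it has memory comparable to the whole transition model, at which point the error can be made arbitrarily small. For policies that are fixed in advance, we find the trade-off between memory, speed of change and accuracy.
\end{abstract}

\section{Introduction}

A reinforcement learning algorithm usually changes its policy while it is still evaluating it. \citet{walton} isolated this difficulty as the \emph{policy tracking} problem: some separate mechanism moves the policy, and the evaluation algorithm must keep up. He proved an adiabatic theorem, which says that temporal difference (TD) learning does keep up if the movement is slow. Suppose that the transition matrix changes at rate $t^{-\gamma_P}$, the smallest stationary probability is of order $t^{-\gamma_\pi}$, and the step size is $t^{-\gamma_\alpha}$. His bound on the error at time $T$ is
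\begin{equation}\label{eq:walton}
O\left(\frac{1}{T^{\gamma_P-\gamma_\alpha-\gamma_\pi}}+\frac{\sqrt{\log T}}{T^{(\gamma_\alpha-3\gamma_\pi)/2}}\right).
\end{equation}
The first term is lag and the second is noise. No step size gives an exponent better than $(\gamma_P-4\gamma_\pi)/3$, so the guarantee is at best the cube root of the speed of change.

This is a statement about one algorithm. We ask how fast a policy can change before \emph{every} algorithm loses track of it. When only the policy changes, old data never become invalid, because the environment is fixed and the learner knows its own policy. A learner that stores the transition model can therefore evaluate each new policy with no lag at all. The reason to use TD-learning is to avoid storing that model. Thus the question is really about memory, and we answer it in those terms.

Our findings are, informally, as follows. Let $n$ be the number of state-action pairs and let $H=1/(1-\beta)$ be the effective horizon. Let
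\[
\kappa=\Delta/\pi_{\min}
\]
be the distance that the policy can move in the mean time between visits to the rarest pair. We call the policy \emph{closed-loop} if it may depend on the past, including the memory of the evaluation algorithm, as it does in actor-critic methods. We call it \emph{open-loop} if it is fixed in advance, as in \citet{walton}. Take two actions and small $\kappa$, and ignore logarithmic factors. The least worst-case error that can be achieved with $M$ bits of memory is then
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $n\lesssim M\lesssim n^2$ & $M\gg n^2$\\ \hline
closed-loop & $H^2\sqrt\kappa$ & arbitrarily small\\
open-loop, fixed $\beta$ & $\min\{\sqrt\kappa,\sqrt{n/M}\}$ & arbitrarily small
\end{tabular}
\end{center}
The precise statement is Theorem \ref{thm:main}.

Three conclusions follow. First, the cube root is not a barrier. In the power-law setting of \eqref{eq:walton}, an algorithm that reads the current policy and stores $O(n)$ numbers has error
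\[
O\left(\frac{\log T}{T^{(\min\{\gamma_P,1\}-\gamma_\pi)/2}}\right).
\]
Second, the square root is a barrier for every model-free algorithm, whatever its update rule and however much it computes. In particular, if $\kappa\ge H^{-2}$ then the worst-case error is of order $H$, which is the error of ignoring the data. So an adiabatic condition is necessary for model-free tracking. Third, in closed loop the benefit of memory is all or nothing. A small constant fraction of the model is worth no more than a few value tables.

\subsection{Relevant Literature.}

The balance between lag and noise is classical in stochastic approximation; see \citet{bmp} and, for finite-time bounds, \citet{cutler}. For TD-learning under a changing policy, \citet{walton} treats the open-loop case, and \citet{kdrm} bound the error of the critic inside a natural actor-critic method. Recently \citet{khod} bounded the cumulative error in tracking drifting affine fixed points. He applies this to Markov reward processes that are fixed in advance and sampled through a generative model. Walton and Khodadadian both allow the transition matrix to change in an unobserved way. We assume that the change comes from the policy and that the policy can be read. Our upper bound uses this information, and our lower bounds hold in spite of it.

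The form of our update is not new. It is the recursion of Speedy Q-learning \citep{speedy}, and of recursive momentum \citep{storm}, used with a constant step size and a moving policy. Corrections of this kind are used to follow moving solutions in time-varying and bilevel optimization \citep{simonetto,khanduri}. The analogous device in physics is counterdiabatic driving \citep{berry}, from which we take the name. Our contribution on this side is the analysis, which holds in closed loop on one trajectory and has the optimal power of $H$. It requires a pathwise version of the total variance argument of \citet{azar}.

Following \citet{strehl}, we call an algorithm model-free if it uses less memory than the transition model; we count memory in bits. For standard tabular problems this restriction has proved to cost little \citep{jin,wainwright}. Indeed, with a generative model, nearly linear memory gives the optimal sample complexity at every accuracy \citep{modelfree}. Separations from model-based learning, under other definitions of model-free, are known for rich observations \citep{sun} and for linear quadratic control \citep{tu}. Our open-loop lower bound rests on the one-way communication bound for Hamming distance \citep{woodruff,jks}, of which we prove the information-theoretic form that we need. A closed-loop policy is a white-box adversary in the sense of \citet{ajtai}. The additional difficulty here is that the adversary can only present its query slowly, and fresh samples keep arriving while it does so.

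\subsection{Outline.}

Section \ref{sec:model} gives the model and the algorithm. Section \ref{sec:upper} proves the upper bound, Theorem \ref{thm:upper}. Section \ref{sec:lower} proves the lower bounds, Theorem \ref{thm:lower}. Section \ref{sec:app} combines them and returns to the power-law setting. The supporting lemmas that are not proved in the text are proved in the appendix.

\section{Model and Assumptions.}\label{sec:model}

\subsection{Mathematical Definitions and Notation.}

For probability distributions, $\|\cdot\|$ is the total variation distance. For stochastic matrices it is the largest total variation distance between corresponding rows. The supremum norm is $\|\cdot\|_\infty$. Squares, moduli and inequalities of vectors are taken componentwise. The coefficient of ergodicity of a transition matrix is $\rho(P)=\max_{x,x'}\|P_{x\cdot}-P_{x'\cdot}\|$. If $\pi$ is stationary for $P$, then every row of $P^t$ is within $\rho(P)^t$ of $\pi$; see Proposition 1 of \citet{walton}. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letters $c$, $C$ and $n_0$ denote positive universal constants.

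\subsection{Markov Chains and Policies.}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Put $\mathcal X=\mathcal S\times\mathcal A$ and $n=|\mathcal X|$. The environment has unknown transition probabilities $p(s|x)$, a known reward $r:\mathcal X\to[0,1]$, and a discount factor $\beta\in[1/2,1)$. We write $H=1/(1-\beta)$. We regard $p$ and a policy $\mu$ as operators:
\[
(pV)(x)=\sum_s p(s|x)V(s),\qquad (\mu Q)(s)=\sum_a\mu(a|s)Q(s,a).
\]
The trajectory $\hat x_t=(\hat s_t,\hat a_t)$ and the policies $\mu_t$ are adapted to a filtration $(\F_t)$, and
\[
\Prob(\hat x_{t+1}=\cdot\,|\,\F_t)=P^{(t)}_{\hat x_t\,\cdot}\,,\qquad\text{where } P^{(t)}=p\mu_t .
\]
The quantity to be tracked is the value function of the current policy,
\[
Q^\star_t=(I-\beta P^{(t)})^{-1}r\in[0,H]^{\mathcal X}.
\]
Since $Q^\star_t-Q^\star_s=\beta(I-\beta P^{(t)})^{-1}p(\mu_t-\mu_s)Q^\star_s$, we have
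\begin{equation}\label{eq:lip}
\|Q^\star_t-Q^\star_s\|_\infty\le H^2\|\mu_t-\mu_s\| .
\end{equation}

Let $\pi^{(t)}$ be the stationary distribution of $P^{(t)}$. We use the three assumptions of \citet{walton}, with the first imposed on the policy. For constants $\Delta\in(0,1]$, $\rho<1$ and $\pi_{\min}>0$, almost surely for all $t$,
\begin{equation}\label{eq:ass}
\|\mu_{t+1}-\mu_t\|\le\Delta,\qquad \rho(P^{(t)})\le\rho,\qquad \min_x\pi^{(t)}(x)\ge\pi_{\min}.
\end{equation}
We put $\kappa=\Delta/\pi_{\min}$. A \emph{closed-loop instance} consists of an environment, an initial pair, and an adapted policy process that satisfies \eqref{eq:ass}. It is an \emph{open-loop instance} if the sequence $(\mu_t)$ is deterministic.

\subsection{Trackers with Bounded Memory.}

An \emph{$M$-bit tracker} keeps a memory $m_t\in\{0,1\}^M$, with $m_0=0$, and reports estimates $\hat Q_t$ according to
\[
m_{t+1}=f_t(m_t,\mu_t,\hat x_t,\hat x_{t+1},\omega_0,\dots,\omega_t),\qquad
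\hat Q_t=g_t(m_t,\mu_t,\hat x_t,\omega_0,\dots,\omega_t).
\]
Here $\omega_t$ is fresh randomness drawn at time $t$. The functions $f_t$ and $g_t$ are arbitrary measurable functions. They may depend on $r$, $\beta$ and the constants in \eqref{eq:ass}, but not on $p$. So computation, a clock, randomness and access to the current policy are all free. The variables $m_t$ and $\omega_t$ are $\F_t$-measurable, and hence a closed-loop policy may depend on them.

\subsection{Counterdiabatic Temporal Difference Learning.}\label{sec:alg}

The algorithm has a step size $\alpha$, an epoch length $L$ and a batch size $B$. Epoch $k$ consists of the times $kL\le t<(k+1)L$, and we write $\bar\mu_k=\mu_{kL}$. For a function $Z$ on $\mathcal S$, let $(\hat p_kZ)(x)$ be $1/B$ times the sum of $Z(\hat s_{t+1})$ over the first $B$ times $t$ of epoch $k$ at which $\hat x_t=x$. If there are fewer than $B$ such times, we sum over those that exist. Starting from $Q_0=0$ and $V_{-1}=0$, set
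\begin{equation}\label{eq:alg}
\begin{aligned}
V_k&=\bar\mu_kQ_k,\qquad Z_k=V_k+\frac{1-\alpha}{\alpha}\,(V_k-V_{k-1}),\\
Q_{k+1}&=Q_k+\alpha\big[r+\beta\hat p_kZ_k-Q_k\big].
\end{aligned}
\end{equation}
During epoch $k$ the algorithm reports $\hat Q_t=Q_k$.

With $V_k$ in place of $Z_k$, this is a batched form of TD-learning. The extra term is chosen so that $V_k=(1-\alpha)V_{k-1}+\alpha Z_k$. That is, the exponential average of the past targets $Z_j$ is exactly the present vector $V_k$. The algorithm can therefore average its noise over $1/\alpha$ epochs without falling $1/\alpha$ epochs behind. It stores $Q_k$, $V_k$, $V_{k-1}$, and one running sum and one counter for each pair.

\section{Adiabatic Theorem}\label{sec:upper}

Fix a time $T\ge1$ and a failure probability $\delta\in(0,1)$. We take
\begin{equation}\label{eq:par}
\ell=\Big\lceil\log\frac{4nT}{\delta}\Big\rceil,\quad
\tau=\Big\lceil\frac{\log(4/\pi_{\min})}{1-\rho}\Big\rceil,\quad
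B=4\ell\tau,\quad
L=2\tau\Big\lceil\frac{16\ell}{\pi_{\min}}\Big\rceil,\quad
\alpha=4HL\Delta .
\end{equation}

\begin{theorem}[Adiabatic Theorem]\label{thm:upper}
Suppose that
\begin{equation}\label{eq:slow}
\kappa\le\min\Big\{\frac1{2\tau^2},\ \frac{1}{136H^2\tau\ell^2}\Big\}.
\end{equation}
a) On every closed-loop instance, with probability at least $1-\delta$, algorithm \eqref{eq:alg} satisfies
\[
\|\hat Q_t-Q^\star_t\|_\infty\le 3He^{-4H\Delta t}+205\,H^2\sqrt{\ell\kappa}+51\,H^3\tau\ell\,\kappa
\qquad\text{for all } t\le T.
\]
b) A rounded version of the algorithm is a tracker with $Cn\log(1/\kappa)$ bits. It satisfies the same bound with $H\sqrt\kappa$ added.
\end{theorem}

The first term in part a) is the effect of the initial condition. The second is noise, and it is the term that Theorem \ref{thm:lower} shows to be unavoidable. The third is the remaining lag. It is linear in $\kappa$, and it is the only term that involves the mixing time. Since $\Delta$ is only an upper bound on the speed of the policy, it may be increased in order to forget the initial condition sooner.

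The proof uses Lemmas \ref{lem:cover}, \ref{lem:bound} and \ref{lem:freedman}, which are stated in Section \ref{sec:lemmas}. The main work is to bound the variance of the targets $Z_k$. They are of size $H$, so the obvious bound on their variance is $H^2$, and this would lose a factor $\sqrt H$. We show that their averaged variance is of order $H$, apart from a term that telescopes.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
a) Put $d=L\Delta$ and $P_k=p\bar\mu_k$, so that $\|\bar\mu_k-\bar\mu_{k-1}\|\le d$. Note that $\ell,\tau\ge2$. From \eqref{eq:par} and \eqref{eq:slow},
\begin{equation}\label{eq:facts}
B\ge16,\qquad d\le34\tau\ell\kappa,\qquad \alpha=4Hd\le\frac1{H\ell}\le\frac1{2H}.
\end{equation}

\emph{Step 1: complete batches.} By Lemma \ref{lem:cover}, with probability at least $1-nTe^{-\ell}$ every pair is visited at least $B$ times in every epoch that is completed by time $T$. Consider a second run of \eqref{eq:alg} on the same trajectory and policies. In this run, each incomplete batch is filled up at the end of its epoch with independent draws from $p(\cdot|x)$. On the event above the two runs agree, so it suffices to analyse the second.

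In the second run, each sample for the pair $x$ has law $p(\cdot|x)$ given everything that precedes it, and the decision to use it is made before it is drawn. Therefore, given the history at the start of epoch $k$, the $B$ samples for $x$ are independent with law $p(\cdot|x)$. That history determines $Z_k$.

\emph{Step 2: the Bellman residual has no lag.} Let $Y_0=0$ and $Y_{k+1}=r+\beta\hat p_kZ_k$. Lemma \ref{lem:bound} gives
\begin{equation}\label{eq:size}
\|Y_k\|_\infty\le 2H,\qquad \|Z_k\|_\infty\le2H,\qquad \|Z_k-\bar\mu_kY_k\|_\infty\le1 .
\end{equation}
Define $e_k=Q_{k+1}-r-\beta pV_k$, so that $e_{-1}=-r$. We have $Q_{k+1}=(1-\alpha)Q_k+\alpha Y_{k+1}$ and $V_k=(1-\alpha)V_{k-1}+\alpha Z_k$. Hence $e_k=(1-\alpha)e_{k-1}+\alpha\beta(\hat p_k-p)Z_k$. With $w_{kj}=\alpha(1-\alpha)^{k-j}$, this gives
\begin{equation}\label{eq:resid}
e_k=-(1-\alpha)^{k+1}r+\beta\sum_{j=0}^kw_{kj}(\hat p_j-p)Z_j .
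\end{equation}
However the policy moves, the sum is a sum of martingale differences. Define
\[
\sigma_j^2=p(Z_j^2)-(pZ_j)^2,\qquad S_k=\sum_{j=0}^kw_{kj}\sigma_j^2,\qquad \eta=\sqrt{\alpha H\ell/B}\le\tfrac14 .
\]
Fix $k$ and $x$, and split the sum in \eqref{eq:resid} into individual samples. Each contributes at most $4\alpha H/B$ in modulus, and their conditional variances add up to at most $\alpha S_k(x)/B$. Apply Lemma \ref{lem:freedman} to both signs with $\theta=\ell/\eta$. This is allowed because $4\theta\alpha H/B=4\eta\le1$. Outside an event of probability $2e^{-\ell}$, we obtain
\begin{equation}\label{eq:e}
|e_k(x)|\le(1-\alpha)^{k+1}+\eta+\frac{\eta}{H}S_k(x).
\end{equation}

\emph{Step 3: the variance telescopes.} Let
\[
\zeta_j=(\hat p_jZ_j)^2-(pZ_j)^2-\sigma_j^2/B .
\]
Given the history at the start of epoch $j$, this has mean zero, and $|\zeta_j|\le4H^2$. Since $|\hat p_jZ_j+pZ_j|\le 4H$, its conditional variance is at most $16H^2\sigma_j^2/B\le H^2\sigma_j^2$. Apply Lemma \ref{lem:freedman} with $\theta=1/(4\alpha H^2)$. For fixed $k$ and $x$, outside an event of probability $e^{-\ell}$,
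\begin{equation}\label{eq:zeta}
\sum_{j=0}^kw_{kj}\zeta_j(x)\le\tfrac14S_k(x)+4\alpha H^2\ell\le\tfrac14S_k(x)+4H .
\end{equation}
The exceptional events of Steps 1--3, over all pairs and all epochs completed by time $T$, have total probability at most $4nTe^{-\ell}\le\delta$. We discard them. The rest of the argument is deterministic.

By the definition of $\zeta_j$,
\[
(1-1/B)\,\sigma_j^2=p(Z_j^2)-(\hat p_jZ_j)^2+\zeta_j .
\]
By \eqref{eq:size} and Jensen's inequality,
\[
Z_j^2\le(\bar\mu_jY_j)^2+4H\le\bar\mu_j(Y_j^2)+4H,\qquad
(\hat p_jZ_j)^2\ge(Y_{j+1}-r)^2\ge Y_{j+1}^2-4H .
\]
Also $P_j(Y_j^2)\le P_k(Y_j^2)+4H^2(k-j)d$, because $0\le Y_j^2\le4H^2$. Thus, for $j\le k$,
\begin{equation}\label{eq:onevar}
(1-1/B)\,\sigma_j^2\le P_k(Y_j^2)-Y_{j+1}^2+8H+4H^2(k-j)d+\zeta_j .
\end{equation}
Let $G_k=\sum_{j=0}^kw_{kj}Y_j^2$. Then $0\le G_k\le4H^2$ and, since $Y_0=0$, we have $\sum_{j=0}^kw_{kj}Y_{j+1}^2=G_{k+1}$. Moreover $\sum_jw_{kj}\le1$ and $\sum_jw_{kj}(k-j)\le1/\alpha=1/(4Hd)$. Multiply \eqref{eq:onevar} by $w_{kj}$, sum over $j$, and use \eqref{eq:zeta}:
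\[
\tfrac12S_k\le\big(\tfrac34-\tfrac1B\big)S_k\le P_kG_k-G_{k+1}+13H .
\]
Finally $(1-\beta)P_kG_k\le4H$, so
\begin{equation}\label{eq:var}
S_k\le2(\beta P_kG_k-G_{k+1})+34H .
\end{equation}

\emph{Step 4: contraction.} Let $D_k=Q_k-Q^\star_{kL}$. Since $pV_k=P_kQ_k$, we have $Q_{k+1}-Q^\star_{kL}=\beta P_kD_k+e_k$. By \eqref{eq:lip},
\[
|D_{k+1}|\le\beta P_k|D_k|+|e_k|+H^2d .
\]
Substitute \eqref{eq:e} and \eqref{eq:var}. The non-negative vector $\Phi_k=|D_k|+(2\eta/H)G_k$ then satisfies
\[
\Phi_{k+1}\le\beta P_k\Phi_k+(1-\alpha)^{k+1}+35\eta+H^2d .
\]
We have $\|\Phi_0\|_\infty\le H$ and $2H\beta+1=2H-1\le2H(1-\alpha)$. So, by induction,
\[
\|D_k\|_\infty\le\|\Phi_k\|_\infty\le2H(1-\alpha)^k+35H\eta+H^3d .
\]
For $t$ in epoch $k$, replacing $Q^\star_{kL}$ by $Q^\star_t$ costs at most $H^2d\le H^3d/2$. Also $2(1-\alpha)^k\le2e^{\alpha}e^{-\alpha t/L}\le3e^{-4H\Delta t}$. By \eqref{eq:facts}, $\eta^2=H^2d/\tau\le34H^2\ell\kappa$ and $\frac32H^3d\le51H^3\tau\ell\kappa$. As $35\sqrt{34}<205$, part a) follows.

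\medskip
b) Let $\xi=\alpha\sqrt\kappa/8$. Round $V_k$, each term $Z_k(\hat s_{t+1})$ of the running sums, and $Q_{k+1}$ to the nearest multiple of $\xi$. The rounded iterates satisfy \eqref{eq:alg} exactly, with the reward in each epoch perturbed by at most $2\xi/\alpha+\xi+\xi/\alpha\le\sqrt\kappa/2$. Compare them with the unrounded run on the same trajectory and policies, to which part a) applies. The recursion is linear. So Lemma \ref{lem:bound}, applied to the difference of the two runs, bounds that difference by $H\sqrt\kappa$.

Apart from the counters, which are at most $B$, every stored number is a multiple of $\xi$ of size $O(BH)$. We have $\alpha\ge\kappa$, and \eqref{eq:slow} gives $BH\le1/\kappa$. Hence each stored number takes $O(\log(1/\kappa))$ bits.
\end{proof}

\subsection{Lemmas for Theorem \ref{thm:upper}}\label{sec:lemmas}

These lemmas are proved in Appendix \ref{app:upper}. The first is a closed-loop version of the mixing estimate in \citet{walton}.

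\begin{lemma}\label{lem:cover}
Suppose that \eqref{eq:ass} holds and $\tau^2\kappa\le1/2$. Then $\Prob(\hat x_{t+\tau}=x\,|\,\F_t)\ge\pi_{\min}/2$ for all $t$ and $x$. Further, the probability that a given pair is visited fewer than $B$ times in a given epoch is at most $e^{-\ell}$.
\end{lemma}

The second lemma shows that the targets $Z_k$ remain bounded, despite the factor $1/\alpha$ in their definition. It is the reason for our choice of $\alpha$.

\begin{lemma}\label{lem:bound}
Run \eqref{eq:alg} with any substochastic matrices $\hat p_k$, and with $r$ replaced in epoch $k$ by any $r_k$ with $\|r_k\|_\infty\le R$. Let $Y_0=0$ and $Y_{k+1}=r_k+\beta\hat p_kZ_k$. If $\|\bar\mu_k-\bar\mu_{k-1}\|\le d$ for all $k$ and $4Hd\le\alpha\le1$, then
\[
\|Q_k\|_\infty,\ \|Y_k\|_\infty,\ \|Z_k\|_\infty\le2HR
\qquad\text{and}\qquad
\|Z_k-\bar\mu_kY_k\|_\infty\le R .
\]
\end{lemma}

The third is a standard form of the inequality of \citet{freedman}.

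\begin{lemma}\label{lem:freedman}
Let $X_1,\dots,X_m$ be martingale differences with conditional variances $v_1,\dots,v_m$. Let $\theta>0$ be a constant with $\theta|X_i|\le1$ for all $i$. Then, with probability at least $1-e^{-\ell}$, we have $\sum_iX_i\le\theta\sum_iv_i+\ell/\theta$.
\end{lemma}

\section{Lower Bounds for Model-Free Tracking}\label{sec:lower}

We now show that the square root, and the factor $H^2$ in front of it, cannot be improved.

\begin{theorem}\label{thm:lower}
Let $|\mathcal A|=2$, $n\ge n_0$, $\rho=\beta$, $\pi_{\min}\le1/(5nH)$ and $\Delta\in(0,1]$. Consider any tracker with $M\le cn^2$ bits and any time $T\ge\lceil1/(2H\Delta)\rceil$.\\
a) There is a closed-loop instance on which, with probability at least $2/5$,
\[
\|\hat Q_T-Q^\star_T\|_\infty\ge c\min\big\{H^2\sqrt\kappa,\ H\big\}.
\]
b) There is an open-loop instance on which, with probability at least $2/5$,
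\[
\|\hat Q_T-Q^\star_T\|_\infty\ge c\min\Big\{H^2\sqrt\kappa,\ H\sqrt{\frac{n}{M+n}}\Big\}.
\]
\end{theorem}

The bounds do not decrease with $T$, so no amount of earlier experience helps. The idea is as follows. In about $1/(H\Delta)$ steps, the policy can change the values of many states by order $H$, in a pattern $v$ of its choosing. The tracker must then report the inner product of $v$ with a row of $p$. During this time it sees only about $1/(H^2\kappa)$ informative samples from that row. Anything else must come from memory. In open loop, $v$ is random, and memory helps about as much as stored samples would. In closed loop, $v$ is either the true row or a decoy that agrees equally well with the memory. Then the memory does not help at all.

\subsection{The Instances}

Put $h=1/H$ and $N=\lfloor(|\mathcal S|-1)/3\rfloor$. The parameters of an environment are a positive integer $J\le N$, a bias $u\in(0,1]$, and a matrix $z$ with rows $z_1,\dots,z_N\in\{-1,1\}^J$.

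There are $N$ \emph{entry states} $i=1,\dots,N$. There are $2J$ \emph{leaves} $(j,\sigma)$, with $j\le J$ and $\sigma=\pm1$. The remaining states are \emph{sinks}, and we fix one of them, $o$. The reward is $1$ at the leaves and $0$ elsewhere. Let $\nu$ give mass $5\pi_{\min}$ to each entry state and spread the remaining mass evenly over the other states. The chain starts at $o$. At each step, with probability $h$, it \emph{restarts} from $\nu$. Otherwise it moves as follows.
\begin{itemize}
\item At entry state $i$, under either action, it stays with probability $1-h$ and \emph{exits} with probability $h$. An exit leads to leaf $(j,\sigma)$ with probability $(1+u\sigma z_{ij})/(2J)$.
\item At a leaf, it stays under action $0$ and moves to $o$ under action $1$.
\item At a sink, it stays.
\end{itemize}

Let $W=\lceil h/(2\Delta)\rceil$ and $T_0=T-W$. The policy is always uniform at entry states and sinks. Up to time $T_0$, it takes action $1$ with probability $h$ at every leaf. At time $T_0$ a vector $v\in\{-1,1\}^J$ is chosen. The probability of action $1$ at leaf $(j,\sigma)$ then moves linearly to $h(1-\sigma v_j/2)$. It reaches this value at time $T$ and stays there.

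\begin{lemma}\label{lem:inst}
For every $z$, and every rule for choosing $v$ at time $T_0$, assumption \eqref{eq:ass} holds with $\rho=\beta$. There are numbers $a_0$ and $b\ge H/490$, depending only on $\beta$, such that for every entry state $i$,
\[
Q^\star_T(i,0)-Q^\star_T(o,0)=a_0+bu\,\frac{z_i\cdot v}{J}.
\]
\end{lemma}

We also need the fact that a vector about which little is known is far from a resampled copy of itself.

\begin{lemma}\label{lem:resample}
Let $y$ be uniform on $\{-1,1\}^J$ and let $\ww$ be any random variable. Let $y'$ be a conditionally independent copy of $y$ given $\ww$. Then
$\Prob(y\cdot y'>J/2)\le8\,(I(y;\ww)+1)/J$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lower}.

\subsection{What the Tracker Can Know}

From now on $z$ is uniformly random. Let
\[
\mm=(m_{T_0},\hat x_{T_0},\omega_0,\dots,\omega_{T_0}).
\]
Let $\D$ be the record of all restarts and exits between times $T_0$ and $T$, with their times, types and destinations.

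There is a subtlety here. A tracker may store relations between different rows of $z$, so that fresh samples from other rows reveal information about $z_i$. We deal with this by conditioning on the earlier rows.

\begin{lemma}\label{lem:info}
Let $\chi=\min\{1,H^2\kappa\}$.\\
a) The joint law of $(z,\mm,\D)$ does not depend on the rule for choosing $v$, and $\D$ is independent of $v$ given $(z,\mm)$. The estimate $\hat Q_T$ is a fixed function of $(\mm,\D,v)$ and of independent randomness.\\
b) There is an index $i$ such that, with $\ww=(\mm,z_1,\dots,z_{i-1})$,
\[
I(z_i;\ww)\le2\Big(\frac MN+1\Big)\qquad\text{and}\qquad I(z_i;\D\,|\,\ww)\le\frac{6u^2}{\chi}.
\]
\end{lemma}

\begin{proof}
a) The policy does not depend on $v$ up to time $T_0$. An entry state can be reached from another state only by a restart, and actions have no effect there. So $\D$ can be generated from $z$ and $\hat x_{T_0}$ without reference to the policy. The whole trajectory from $T_0$ to $T$ can then be reconstructed from $\hat x_{T_0}$, $\D$, $v$, and independent uniform variables that select the actions. Running the tracker along it gives $\hat Q_T$.

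b) The tracker's randomness is independent of $z$. Therefore, for $n\ge n_0$,
\[
I(z;\mm)\le M+\log n\le M+N .
\]
Next, $I(z;\D\,|\,\mm)$ is at most the expected Kullback--Leibler divergence of the law of $\D$ given $(z,\mm)$ from the law it would have if $u$ were zero. Only the destinations of exits contribute. Each contributes at most its $\chi^2$-divergence, which is $u^2$. For an entry state $i$ we have
$\Prob(\hat s_{t+1}=i)=h\nu(i)+\beta^2\,\Prob(\hat s_t=i)$,
so $\Prob(\hat s_t=i)\le\nu(i)$ for all $t$. The expected number of exits in $\D$ is thus at most
\[
5N\pi_{\min}hW\le N\Big(\frac{5}{2H^2\kappa}+5\pi_{\min}h\Big)\le\frac{3N}{\chi}.
\]
Hence $I(z;\D\,|\,\mm)\le3Nu^2/\chi$.

The rows of $z$ are independent, so the chain rule gives
\[
\sum_{i=1}^N I(z_i;\mm,z_1,\dots,z_{i-1})=I(z;\mm),\qquad
\sum_{i=1}^N I(z_i;\D\,|\,\mm,z_1,\dots,z_{i-1})=I(z;\D\,|\,\mm).
\]
In each sum, fewer than half of the terms exceed twice the average. So some index satisfies both bounds.
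\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each part we first choose $J$ and $u$, and then take $i$ and $\ww$ from Lemma \ref{lem:info}. Define
\[
\hat y=\frac{\hat Q_T(i,0)-\hat Q_T(o,0)-a_0}{bu}.
\]
By Lemma \ref{lem:inst},
\begin{equation}\label{eq:reduce}
\|\hat Q_T-Q^\star_T\|_\infty\ge\frac{bu}{2}\,\Big|\hat y-\frac{z_i\cdot v}{J}\Big| .
\end{equation}

a) Take $J=N$ and $u^2=\chi/300$. At time $T_0$, use fresh randomness to draw $z_i'$ from the conditional law of $z_i$ given $\ww$. Consider two rules. Under rule 1, $v=z_i$. Under rule 2, $v=z_i'$. For each fixed $z$, both rules give closed-loop instances, because $\ww$ is then known at time $T_0$.

The pair $(\ww,v)$ has the same law under both rules, and so does the pair $(\ww,\D)$. Under rule 2, $v$ and $\D$ are independent given $\ww$. Hence the Kullback--Leibler divergence between the two laws of $(\ww,v,\D)$ is exactly
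\[
I(z_i;\D\,|\,\ww)\le1/50 .
\]
By Pinsker's inequality and Lemma \ref{lem:info}a), the two laws of $\hat y$ are within $1/10$ in total variation.

The correct answers, however, are different. Under rule 1, $z_i\cdot v/J=1$. Under rule 2, Lemma \ref{lem:resample} shows that $z_i\cdot v/J\le1/2$ except with probability $8(2M/N+3)/N$. This is at most $1/10$ when $M\le cn^2$ and $n\ge n_0$. Let $q_1$ and $q_2$ be the probabilities that $|\hat y-z_i\cdot v/J|\ge1/4$ under the two rules. Then
\[
1-q_1\le\Prob_1(\hat y>3/4)\le\Prob_2(\hat y>3/4)+\tfrac1{10}\le q_2+\tfrac15 .
\]
So $\max\{q_1,q_2\}\ge2/5$. These probabilities are averages over $z$. Therefore, for some fixed $z$ and one of the two rules, \eqref{eq:reduce} gives an error of at least $bu/8\ge cH\sqrt\chi$ with probability at least $2/5$. This proves part a).

\medskip
b) Take $J=\lceil1600(M/N+1)\rceil$, which is at most $N$ when $M\le cn^2$ and $n\ge n_0$. Take $u^2=\min\{1,J\chi/1000\}$. Let $v$ be uniform and independent of everything else. By Lemma \ref{lem:info}b),
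\[
I(z_i;\ww,\D)+1\le\frac{3J}{1600}+\frac{6J}{1000}\le\frac J{80}.
\]
Now let $z_i'$ be a conditionally independent copy of $z_i$ given $(\ww,\D)$. It is used only in the analysis. By Lemma \ref{lem:resample}, with probability at least $9/10$ the vectors $z_i$ and $z_i'$ differ in at least $J/4$ places.

Given two such vectors, $(z_i-z_i')\cdot v/2$ is a sum of at least $J/4$ independent signs. Its possible values are two apart, and each has probability at most $2/\sqrt J$. So its modulus is at most $\sqrt J/40$ with probability at most $(\sqrt J/40+1)\cdot2/\sqrt J\le1/10$. It follows that, with probability at least $4/5$,
\[
\Big|\frac{z_i\cdot v}{J}-\frac{z_i'\cdot v}{J}\Big|>\frac1{20\sqrt J}.
\]
On this event, $\hat y$ is further than $1/(40\sqrt J)$ from at least one of the two numbers. By Lemma \ref{lem:info}a), the triples $(\hat y,v,z_i)$ and $(\hat y,v,z_i')$ have the same law. Hence $|\hat y-z_i\cdot v/J|>1/(40\sqrt J)$ with probability at least $2/5$.

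This remains true for some fixed $z$ and $v$, and these define an open-loop instance. By \eqref{eq:reduce}, the error is then at least
\[
\frac{bu}{80\sqrt J}=\frac b{80}\min\Big\{\frac1{\sqrt J},\sqrt{\frac{\chi}{1000}}\Big\}.
\]
Since $J\le C(M+n)/n$, part b) follows.
\end{proof}

In part a) the rule for $v$ uses $z$. As $T_0\to\infty$, the trajectory up to time $T_0$ identifies $z$ with probability tending to one. So for large $T$, at an arbitrarily small cost in probability, the rule can be taken to depend only on the observed trajectory, the tracker's state and fresh randomness.

\section{Application to Tabular Reinforcement Learning}\label{sec:app}

\subsection{The Minimax Tracking Error}

Say that a tracker \emph{attains accuracy $\varepsilon$} on a class of instances if, for all sufficiently large $T$,
\[
\sup_{\text{instances}}\Prob\big(\|\hat Q_T-Q^\star_T\|_\infty>\varepsilon\big)\le\tfrac14 .
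\]
Fix $\mathcal S$, $\mathcal A$, $\beta$ and the constants in \eqref{eq:ass}. Let $\mathcal E_{\rm cl}(M)$ be the infimum of the accuracies attained by $M$-bit trackers on closed-loop instances. Define $\mathcal E_{\rm op}(M)$ in the same way for open-loop instances. Put $\Lambda=\log(e/\Delta)$.

\begin{theorem}\label{thm:main}
Let $|\mathcal A|=2$, $n\ge n_0$, $\rho=\beta$, $\pi_{\min}\le1/(5nH)$ and $\kappa\le cH^{-4}\Lambda^{-3}$.\\
a) If $Cn\Lambda\le M\le cn^2$, then
\[
cH^2\sqrt\kappa\ \le\ \mathcal E_{\rm cl}(M)\ \le\ CH^2\sqrt{\kappa\Lambda}.
\]
b) For the same range of $M$,
\[
c\min\Big\{H^2\sqrt\kappa,\ H\sqrt{\frac nM}\Big\}\ \le\ \mathcal E_{\rm op}(M)\ \le\ C\Lambda\min\Big\{H^2\sqrt\kappa,\ H^2\sqrt{\frac nM}\Big\}.
\]
c) For every $\varepsilon\in(0,1)$, if $M\ge Cn^2\log(nH/\varepsilon)$ then $\mathcal E_{\rm op}(M)\le\mathcal E_{\rm cl}(M)\le\varepsilon$.
\end{theorem}

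Up to logarithms, the condition on $\kappa$ says that the error in part a) is at most one. Part a) is tight in every parameter, to within the factor $\sqrt\Lambda$. Part b) is tight in every parameter, up to logarithms, when $M\le n/(H^2\kappa)$. For fixed $\beta$ it is tight over the whole range.

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}. For the upper bounds, note that $n\le1/\pi_{\min}\le1/\Delta$ and $\log(1/\kappa)\le\Lambda$.

a) Let $T_1=\lceil\Delta^{-1}\log(1/\kappa)\rceil$. Every $T_1$ steps, start a new copy of the rounded algorithm with horizon $2T_1$ and $\delta=1/4$. Report the estimate of the older of the two live copies. This uses $O(n\Lambda)$ bits. Here $\ell=O(\Lambda)$ and $\tau=O(H\Lambda)$, so \eqref{eq:slow} holds. The reporting copy has run for at least $T_1$ steps, so the first term in Theorem \ref{thm:upper} is at most $3H\kappa^{4H}\le H^2\sqrt\kappa$. The third term is $O(H^4\Lambda^2\kappa)$, which is $O(H^2\sqrt{\kappa\Lambda})$ by the assumption on $\kappa$.

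b) The first term of the minimum follows from part a). For the second, store the first $m=\lfloor M/(n\lceil\log_2n\rceil)\rfloor$ successors of each pair. By the first claim of Lemma \ref{lem:cover}, for $T$ large these have all been collected with probability at least $7/8$, uniformly over instances. Let $\hat p$ be their empirical law and report $\hat Q_T=(I-\beta\hat p\mu_T)^{-1}r$. Then
\begin{equation}\label{eq:plug}
\|\hat Q_T-Q^\star_T\|_\infty\le H\,\|(\hat p-p)\mu_TQ^\star_T\|_\infty .
\end{equation}
In open loop, $\mu_TQ^\star_T$ is a deterministic vector with entries in $[0,H]$. By Hoeffding's inequality, with probability at least $7/8$ the right-hand side is at most $H^2\sqrt{\log(16n)/(2m)}\le C\Lambda H^2\sqrt{n/M}$.

c) Use the same estimator with $m=\lceil64n^3H^4/\varepsilon^2\rceil$, but store only the transition counts. This takes $O(n^2\log m)$ bits. For each $x$ we have $\E\sum_s|\hat p(s|x)-p(s|x)|\le\sqrt{n/m}$. By Markov's inequality, with probability at least $7/8$ all $n$ of these sums are at most $\varepsilon/H^2$. Then \eqref{eq:plug} is at most $\varepsilon$ for all policies simultaneously.
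\end{proof}

\subsection{Power-Law Schedules}

We now return to the setting of \eqref{eq:walton}. Here the number of actions is arbitrary.

\begin{corollary}\label{cor:power}
Suppose that an adapted policy process satisfies, for $t\ge1$,
\[
\|\mu_{t+1}-\mu_t\|\le\frac{C_P}{t^{\gamma_P}},\qquad
\min_x\pi^{(t)}(x)\ge\frac{C_\pi}{t^{\gamma_\pi}},\qquad
\rho(P^{(t)})\le\rho<1,
\]
where the constants are known and $0\le\gamma_\pi<\min\{\gamma_P,1\}$. There is an algorithm that stores $O(n)$ numbers for which, almost surely,
\[
\|\hat Q_T-Q^\star_T\|_\infty=O\left(\frac{\log T}{T^{(\min\{\gamma_P,1\}-\gamma_\pi)/2}}\right).
\]
\end{corollary}

\begin{proof}
For each large $j$, run a copy of \eqref{eq:alg} from time $2^j$ to time $2^{j+2}$, with
\[
\Delta=\max\{C_P2^{-j\gamma_P},\,j2^{-j}\},\qquad \pi_{\min}=C_\pi2^{-(j+2)\gamma_\pi},\qquad \delta=2^{-j}.
\]
Report its estimate for $2^{j+1}\le T<2^{j+2}$. For this copy, $\ell$ and $\tau$ are $O(j)$, and $\kappa=O(j2^{-j(\min\{\gamma_P,1\}-\gamma_\pi)})$. So \eqref{eq:slow} holds for large $j$. At the reporting times the first term in Theorem \ref{thm:upper} is at most $3He^{-4Hj}$, and the second term dominates. The Borel--Cantelli lemma completes the proof.
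\end{proof}

For example, take $\gamma_\pi=0$ and $\gamma_P=1$, so that the policy need not converge. The error is $T^{-1/2}$ up to a logarithm, which is the rate for evaluating a fixed policy. The best rate given by \eqref{eq:walton} is $T^{-1/3}$.

\section{Conclusions and Future Work.}

In a fixed environment, the error caused by a changing policy is a cost of not storing the model. For slowly moving policies, that cost is $H^2\sqrt{\Delta/\pi_{\min}}$. A few value tables are enough to achieve it, and in closed loop nothing much smaller than the model can improve on it.

Several questions remain open. For open-loop policies with $M\gg n/(H^2\kappa)$, our bounds differ by up to a factor $H$. For $\kappa$ between $H^{-4}$ and $H^{-2}$ the lower bound still holds, but the lag term in Theorem \ref{thm:upper} can dominate when the chain mixes slowly. Our closed-loop lower bound lets the policy see the tracker's memory. This adds nothing for a deterministic tracker, whose memory is a function of the history. A randomized tracker with private memory faces a problem that lies between our two, and we do not know its optimal error. Finally, it would be useful to have the corresponding theory for linear function approximation, where TD-learning stores a vector and least-squares methods store a matrix.

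\appendix

\section{Additional Proofs for Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $P=P^{(t)}$ and $\phi_j(y)=(P^{\tau-j})_{yx}$. These functions are $\F_t$-measurable and take values in $[0,1]$. Since $\|P^{(t+j)}-P\|\le j\Delta$,
\[
\E\big[\phi_{j+1}(\hat x_{t+j+1})\,\big|\,\F_{t+j}\big]=(P^{(t+j)}\phi_{j+1})(\hat x_{t+j})\ge\phi_j(\hat x_{t+j})-j\Delta .
\]
Sum over $j<\tau$. Using $\rho^\tau\le\pi_{\min}/4$ and $\tau^2\Delta/2\le\pi_{\min}/4$, we get
\[
\Prob(\hat x_{t+\tau}=x\,|\,\F_t)\ge(P^\tau)_{\hat x_tx}-\frac{\tau^2\Delta}{2}\ge\pi^{(t)}(x)-\rho^\tau-\frac{\tau^2\Delta}{2}\ge\frac{\pi_{\min}}2 .
\]

For the second claim, divide the epoch into $\lceil16\ell/\pi_{\min}\rceil$ blocks of length $2\tau$. Let $X_i\in[0,1]$ be the number of visits to $x$ in the second half of block $i$, divided by $\tau$. Given the history at the start of the block, $X_i$ has mean at least $\pi_{\min}/2$. By convexity, $e^{-X_i}\le1-(1-e^{-1})X_i$. Taking conditional expectations block by block gives
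\[
\E\, e^{-\sum_iX_i}\le e^{-8(1-e^{-1})\ell}\le e^{-5\ell}.
\]
So $\sum_iX_i<4\ell$ with probability at most $e^{-\ell}$. Otherwise there are at least $4\ell\tau=B$ visits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
All the vectors vanish for $k=0$. Suppose that the bounds hold for $k$. Since $\beta H=H-1$,
\[
\|Y_{k+1}\|_\infty\le R+2\beta HR=(2H-1)R .
\]
Hence $Q_{k+1}=(1-\alpha)Q_k+\alpha Y_{k+1}$ has norm at most $2HR$. Next,
\[
Z_{k+1}=\frac{\bar\mu_{k+1}Q_{k+1}-(1-\alpha)\bar\mu_kQ_k}{\alpha}
=\bar\mu_{k+1}Y_{k+1}+\frac{1-\alpha}{\alpha}(\bar\mu_{k+1}-\bar\mu_k)Q_k .
\]
The last term has norm at most $2d\cdot2HR/\alpha\le R$. So $\|Z_{k+1}\|_\infty\le2HR$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freedman}]
For $y\le1$ we have $e^y\le1+y+y^2$. Therefore $\exp\big(\sum_{i\le j}(\theta X_i-\theta^2v_i)\big)$ is a supermartingale in $j$ that starts at one. Now apply Markov's inequality.
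\end{proof}

\section{Additional Proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:inst}]
The policy moves by at most $h/(2W)\le\Delta$ per step. Every row of $P^{(t)}$ dominates the measure $h\,\nu(s)\mu_t(a|s)$, so $\rho(P^{(t)})\le1-h=\beta$.

At any state, the probability of staying without a restart is at least $(1-h)(1-3h/2)\ge1-5h/2$. The stationary probability of a state therefore satisfies $\pi(s)\ge h\nu(s)+(1-5h/2)\pi(s)$, that is, $\pi(s)\ge2\nu(s)/5$. At an entry state, each action thus has stationary probability at least $\pi_{\min}$. Since $5N\pi_{\min}\le1/2$, every other state has $\nu(s)\ge1/n$. There each action is taken with probability at least $h/2$, so each pair has stationary probability at least $h/(5n)\ge\pi_{\min}$. This proves \eqref{eq:ass}.

Let $V=\mu_TQ^\star_T$. Let $K$ be the transition matrix on states under $\mu_T$, given that there is no restart. Then
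\[
V=r+\beta h\,(\nu\cdot V)\mathbf 1+\beta^2KV .
\]
Subtracting the equation at $o$ shows that $U=V-V(o)\mathbf 1$ solves $U=r+\beta^2KU$. At a leaf where action $1$ has probability $q$, this gives $U=1/(1-\beta^2+\beta^2q)$. So $U(j,\sigma)$ equals
\[
U_+=\frac{H}{1+\beta+\beta^2/2}\quad\text{if }\sigma v_j=1,\qquad
U_-=\frac{H}{1+\beta+3\beta^2/2}\quad\text{if }\sigma v_j=-1 .
\]
For $\beta\ge1/2$ we have $U_+-U_-\ge H/35$. At an entry state,
\[
U(i)=\frac{\beta^2h}{1-\beta^3}\sum_{j,\sigma}\frac{1+u\sigma z_{ij}}{2J}\,U(j,\sigma)
=\frac{\beta^2}{1+\beta+\beta^2}\Big[\frac{U_++U_-}{2}+\frac{U_+-U_-}{2}\,u\,\frac{z_i\cdot v}{J}\Big].
\]
The factor in front of the bracket is at least $1/7$. Actions have no effect at $i$ or at $o$, so $Q^\star_T(i,0)-Q^\star_T(o,0)=U(i)$. This is the required formula, with $b\ge H/490$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resample}]
By data processing, $I(y;y')\le I(y;\ww)$. Let $q=\Prob(y\cdot y'>J/2)$. Let $q_0$ be the probability of the same event for two independent uniform vectors. Hoeffding's inequality gives $q_0\le e^{-J/8}$. Both $y$ and $y'$ are uniform, so data processing applied to the indicator of the event gives
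\[
I(y;y')\ge q\log\frac q{q_0}+(1-q)\log\frac{1-q}{1-q_0}\ge\frac{qJ}{8}-\log2 .
\]
Rearranging gives the bound.
\end{proof}

\end{document}
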